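\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\oct}{\mc F_{\mathrm{OCT}}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Analytic Spurious Solutions of Independent Mechanism Analysis\\ for Almost Every Linear Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent mechanism analysis aims to make nonlinear Independent Component Analysis identifiable by requiring the mixing function to be an orthogonal coordinate transformation (OCT), i.e., to have orthogonal Jacobian columns. Buchholz, Besserve and Sch\"olkopf conjectured that typical models of this kind are identifiable. In support, they proved that almost every linear OCT applied to uniform sources admits no deformation into spurious solutions. We show that the same linear mixings are almost surely \emph{not} identifiable for a dense class of non-uniform sources. Suppose that two source densities are positive, analytic after reflection at the ends of their supports, and not both constant. Then for almost every choice of column lengths there are infinitely many OCTs that generate exactly the observed distribution and mix these two sources. They are analytic up to the boundary and accumulate at the ground truth. The proof constructs doubly periodic solutions of a fully nonlinear wave equation for almost every wave speed.
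\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) asks whether independent sources $s$ can be recovered from the distribution of a mixture $f(s)$. For linear $f$ the answer is yes when at most one source is Gaussian \cite{comon}. For unrestricted $f$ it is no \cite{hp}, and this is a basic obstacle to unsupervised disentanglement \cite{locatello}. Identifiability can be restored through auxiliary variables \cite{hst} or, for analytic mixings, through kinks in the source densities \cite{manring}. Without such information one has to restrict the mixing function.

A prominent restriction is that the columns of $Df$ be orthogonal. Gresele et al.\ \cite{ima} derived it from the principle of independent mechanisms, and variational autoencoders promote it implicitly \cite{reizinger}. Such maps are called orthogonal coordinate transformations (OCTs). The restriction excludes the classical counterexamples in several settings \cite{ima,ghosh}. The subclass of conformal maps is identifiable \cite{bbs}, and for local isometries there are robust versions \cite{robust}.

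For the full class, Buchholz, Besserve and Sch\"olkopf \cite{bbs} proved local identifiability: an OCT that is held fixed near the boundary cannot be deformed into a spurious solution. They removed the boundary condition in one test case, linear OCTs with random column lengths and uniform sources, where their result holds with probability one. Their spurious solutions require rotation invariant data and degenerate at the boundary. They therefore conjectured that typical OCT models are identifiable, and they expected the solutions of a typical problem to be isolated. More recently, Simon et al.\ \cite{simon} stated identifiability for analytic OCTs under an additional hypothesis relating any two candidate solutions.

We show that the test case of \cite{bbs} changes completely when one source is made slightly non-uniform. Our contributions are the following.
\begin{itemize}
\item For a dense class of sources, in every dimension, almost every linear OCT has infinitely many spurious OCT solutions (Theorem~\ref{th:main}). They are analytic diffeomorphisms of the closed support and converge to the ground truth.
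\item In dimension two, almost none of these models has an analytic path of solutions (Proposition~\ref{prop:paths}). Thus the absence of deformations does not imply that the ground truth is isolated.
\item We obtain these solutions by solving a fully nonlinear small divisor problem for a set of parameters of \emph{full} measure (Theorem~\ref{th:wave}). The method is a Newton scheme that is uniform over resonances of arbitrarily high order.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:wave} explains the underlying wave equation. The proofs are in the appendix.

\section{Setting}\label{sec:setting}

The sources take values in $\Omega=[0,\pi]^d$ and have law $\P=\P_1\otimes\dots\otimes\P_d$. We write $\oct$ for the $C^1$ embeddings $f$ of $\Omega$ whose partial derivatives are pairwise orthogonal at every point. The observed distribution is the pushforward $f_\ast\P$. Permutations and coordinate-wise reparametrizations of the sources can never be detected, and we regard them as trivial.

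\begin{definition}[Spurious solution]
A map $f'\in\oct$ is a \emph{spurious solution} for $(f,\P)$ if $f'_\ast\P'=f_\ast\P$ for some product measure $\P'$, and $f^{-1}\circ f'$ is not trivial on the support of $\P'$. The model is \emph{identifiable in $\oct$} if it has no spurious solution.
\end{definition}

All our examples have $\P'=\P$, so they remain spurious solutions when the source distribution is known. As in \cite[Theorem~5]{bbs}, the ground truth is a general linear OCT,
\begin{align}
f_\mu(s)=R\,\diag(\mu_1,\dots,\mu_d)\,s,\qquad R\in\mathrm O(d),\quad\mu\in(0,\infty)^d .
\end{align}

\begin{definition}[Admissible density]
A probability density on $[0,\pi]$ is \emph{admissible} if its even $2\pi$-periodic extension is positive and real analytic.
\end{definition}

Examples are $(1+\eta\cos s)/\pi$ for $|\eta|<1$ and the densities proportional to $e^{\eta\cos s}$. Every distribution on $[0,\pi]$ acquires an admissible density when one adds Gaussian noise of any positive variance and folds the result back into the interval. In particular, admissible densities are dense in $L^1$ among all densities.

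\section{Results for orthogonal maps}\label{sec:results}

\paragraph{Spurious solutions with probability one.}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $d\ge2$. Assume that $\P_1$ and $\P_2$ have admissible densities that are not both constant. For Lebesgue almost every $\mu\in(0,\infty)^d$ there are real analytic diffeomorphisms $h_1,h_2,\dots$ of the closed cube $\Omega$ such that
\begin{enumerate}
\item[(i)] $(h_n)_\ast\P=\P$ and $f_\mu\circ h_n\in\oct$;
\item[(ii)] each of the first two components of $h_n$ depends on both $s_1$ and $s_2$;
\item[(iii)] $h_n\to\id$ in $C^2(\Omega)$.
\end{enumerate}
In particular, $(f_\mu,\P)$ is not identifiable in $\oct$, and $f_\mu$ is a limit of spurious solutions.
\end{theorem}

Each $f_\mu\circ h_n$ has optimal likelihood and zero orthogonality penalty. The population objective of \cite{ima} therefore has infinitely many inequivalent global optima. The exceptional null set depends only on $\P_1$ and $\P_2$, and the conclusion passes to nonlinear mixings as follows.

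\begin{corollary}\label{co:conf}
For the same $\mu$ and every conformal embedding $F$ of $f_\mu(\Omega)$ into a Riemannian manifold, the maps $F\circ f_\mu\circ h_n$ are spurious solutions for $(F\circ f_\mu,\P)$.
\end{corollary}

The conjecture in \cite{bbs} leaves the meaning of ``typical'' open. Theorem~\ref{th:main} refutes it for the notion used in their test case, probability one over $\mu$. Our examples are also analytic and nondegenerate up to the boundary, with non-Gaussian sources, as required in \cite{simon}. Hence the additional hypothesis made there, a condition on the derivatives of the relative frame of two solutions, cannot be dropped.

\paragraph{Comparison with local identifiability.}
The argument of \cite[Theorem~5]{bbs} adapts to our sources.

\begin{proposition}\label{prop:paths}
Let $d=2$ and let both densities be admissible. The following holds for all but countably many ratios $\mu_1/\mu_2$. If $t\mapsto h_t\in C^2(\Omega)$ is an analytic path of diffeomorphisms of $\Omega$ with $h_0=\id$, $(h_t)_\ast\P=\P$ and $f_\mu\circ h_t\in\oct$, then $h_t=\id$ for all $t$.
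\end{proposition}

So the solutions in Theorem~\ref{th:main} come arbitrarily close to the ground truth, yet deformation arguments cannot detect them. Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\caption{Spurious solutions for two sources as in Theorem~\ref{th:main} and almost every $\mu$.}\label{tab}
\begin{tabular}{lll}
\toprule
Candidate mixings & Spurious solutions & Reference\\
\midrule
Linear maps & none & \cite{comon}\\
Conformal maps & none & \cite[Theorem~3]{bbs}\\
OCTs on an analytic path through $f_\mu$ & none & Proposition~\ref{prop:paths}\\
Analytic OCTs in any $C^2$ neighbourhood of $f_\mu$ & infinitely many & Theorem~\ref{th:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Relation to nonlinear wave equations}\label{sec:wave}

It suffices to mix two sources, which we denote by $z=(x,y)$. Extend their densities $p_1,p_2$ evenly and periodically, and let $F_i(x)=\int_0^xp_i$. We describe measure preserving maps by a generating function $\psi=\sqrt{p_1(x)p_2(y)}\,\chi(x,y)$. Subscripts $1$ and $2$ on $\psi$ denote the commuting derivatives $\mathsf D_1=p_1^{-1}\partial_x$ and $\mathsf D_2=p_2^{-1}\partial_y$. Put
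\begin{align}\label{eq:M}
V_i=\sqrt{p_i}\,\big(p_i^{-1/2}\big)'',\qquad
\tilde y=F_2^{-1}\big(F_2(y)+\psi_1\big),\qquad
M=\frac{p_2(y)^2}{p_2(\tilde y)^2}\big((1+\psi_{12})^2-\psi_{11}\psi_{22}\big).
\end{align}
With $\omega=\mu_1/\mu_2$, orthogonality of the Jacobian columns becomes the fully nonlinear wave equation
\begin{align}\label{eq:wave}
M\,\big(\partial_x^2-V_1(x)\big)\chi=\omega^2\big(\partial_y^2-V_2(y)\big)\chi .
\end{align}
We call a function \emph{doubly odd} if it is odd in $x$ and odd in $y$.

\begin{theorem}\label{th:wave}
Let $p_1,p_2$ be admissible and not both constant. For almost every $\omega>0$, equation \eqref{eq:wave} has nonzero, real analytic, doubly odd solutions, $2\pi$-periodic in both variables, with arbitrarily small $C^3$ norm.
\end{theorem}

The non-uniformity of the sources enters through one number. Integration by parts shows that the mean $m_i$ of $V_i$ equals the mean of $(p_i'/2p_i)^2$. Hence
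\begin{align}\label{eq:mass}
m(\omega)=m_1-\omega^2m_2
\end{align}
vanishes for at most one $\omega>0$. For two uniform sources $m\equiv0$. The problem is then equivalent to isothermal gas dynamics, where nonconstant periodic waves form shocks \cite{lax}. When $m\ne0$, a weak dispersion can balance this steepening.

Here is an informal outline. If $\omega$ is within $O(k^{-2})$ of a fraction $j/k$, then waves with phases $ky\pm jx$ and amplitude of order $k^{-4}$ achieve the balance. Their profile is a travelling wave of the Ostrovsky--Hunter equation \cite{hunter}. For a positive proportion of all fractions, we correct these waves to exact solutions on a set of $\omega$ of measure at least $ck^{-2}$. Since fractions with denominator of order $k$ are spaced about $k^{-2}$ apart, these sets fill a fixed proportion of every small interval. The Lebesgue density theorem then gives full measure.

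The arithmetic nature of the Dirichlet problem for the wave equation goes back to \cite{bourgin}. Newton schemes give periodic solutions of semilinear wave equations for Cantor sets of frequencies \cite{cw,bb}. Temple and Young \cite{ty} describe periodic sound waves that bifurcate from nonresonant linear modes in an inhomogeneous gas, and their idea that inhomogeneity can prevent shocks is the closest precursor of the mechanism used here. We also borrow the idea of straightening the highest order terms before inverting the linearized operator \cite{ipt,bbm}, which we implement by Arnold's method \cite{arnold}. We do not use the theorems of these papers. The new difficulty is that the constant $c$ must stay fixed as $k\to\infty$.

\section{Discussion}

Orthogonality of the Jacobian does not preserve the guarantee of linear ICA. For the sources considered here it loses this guarantee almost surely, and neither analyticity nor regularity at the boundary restores it.

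The result has three limitations. First, the spurious solutions are small and rapidly oscillating. They rule out exact identifiability but leave approximate recovery open. Second, the proof uses the reflection symmetry in the definition of admissibility, and it does not cover unbounded sources. Third, our ground truths are linear maps and their conformal images. Identifiability may still hold for typical OCTs in another sense, such as Baire category in the whole class. Any such theorem must exclude almost every linear mixing of the sources in Theorem~\ref{th:main}.

\appendix
\part*{Appendix}
Appendix~\ref{app:back} collects background. Appendix~\ref{app:oct} derives the results on OCTs from Theorem~\ref{th:wave}, which is proved in Appendix~\ref{app:wave}.

\section{Mathematical background}\label{app:back}

\paragraph{Norms.}
Let $k\ge1$ be an integer. A function with period $2\pi k$ in $x$ and $y$ has an expansion $F=\sum\hat F(\xi)e_\xi$, where $\xi\in k^{-1}\Z^2$ and $e_\xi=e^{i\xi\cdot z}$. We write $\bar F$ for its mean, $|\xi|=|\xi_1|+|\xi_2|$, $\jb\xi=1+|\xi|$, and
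\[
\|F\|_{r,q}=\sum_\xi|\hat F(\xi)|\jb\xi^qe^{r|\xi|},\qquad\|F\|_r=\|F\|_{r,0}.
\]
For vectors we take the maximum over components. These are Banach algebra norms, and they dominate the supremum on $\mathbb S_r=\{|\mathrm{Im}\,x|,|\mathrm{Im}\,y|<r\}$. Given $N$, let $\Pi$ be the truncation to $|\xi|\le N$ and $\Pi^\perp=1-\Pi$. For $0<\delta\le\min(r,1)$,
\begin{align}\label{eq:cauchy}
\|F\|_{r-\delta,q}\le C_q\delta^{-q}\|F\|_r,\qquad\|\Pi^\perp F\|_{r-\delta}\le e^{-N\delta}\|F\|_r .
\end{align}
If $\|\phi\|_{r-\delta}\le\delta$, then $\|e^{i\xi\cdot\phi}\|_{r-\delta}\le e^{\delta|\xi|}$, and therefore
\begin{align}\label{eq:comp}
\|F\circ(\id+\phi)\|_{r-\delta}\le\|F\|_r,\qquad
\|F\circ(\id+\phi)-F\|_{r-\delta}\le\|F\|_{r,1}\|\phi\|_{r-\delta}.
\end{align}
If $\|\phi\|_{r,1}\le\delta/2$, the contraction $\phi'\mapsto-\phi\circ(\id+\phi')$ gives $(\id+\phi)^{-1}=\id+\phi'$ with $\|\phi'\|_{r-\delta}\le\|\phi\|_r$. None of these bounds depends on $k$.

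A \emph{slow function} has the form $G(z/k)$ with $G$ fixed, analytic and $2\pi$-periodic. As $k\to\infty$ it is bounded in each of the above norms, and its derivatives are $O(1/k)$.

\paragraph{Reflections.}
A map is \emph{equivariant} if it commutes with $x\mapsto-x$ and $y\mapsto-y$. Let $\mathsf P$ be the projection onto doubly odd functions, which has norm one. On the quadrant $\mc Q=\{\xi\in k^{-1}\Z^2:\xi_1<0<\xi_2\}$ put $\mathsf s_\xi=\mathsf Pe_\xi=\sin(|\xi_1|x)\sin(\xi_2y)$. Doubly odd functions satisfy
\begin{align}\label{eq:l1}
F=\sum_{\xi\in\mc Q}F_\xi\mathsf s_\xi,\qquad\|F\|_r=\sum_{\xi\in\mc Q}|F_\xi|e^{r|\xi|}.
\end{align}
Operator norms can therefore be estimated one basis vector at a time.

\paragraph{Eigenfunctions.}
Let $\lambda^i_a$ and $\varphi^i_a$, $a\ge1$, be the Dirichlet eigenvalues and orthonormal eigenfunctions of $-\partial^2+V_i$ on $[0,\pi]$. By min-max, $\lambda^i_a=a^2+O(1)$. They are positive because $p_i^{-1/2}$ is a positive solution of $\varphi''=V_i\varphi$ on the closed interval. Since $V_i$ is even and periodic, $\varphi^i_a$ extends to an odd $2\pi$-periodic function, analytic in the same strip as $V_i$.

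\begin{lemma}\label{le:sl}
Fix $0<\theta_0\le1$ and drop the index $i$. The following bounds hold uniformly for large $k$.
\begin{enumerate}
\item[(a)] $\|\varphi_a^{(l)}(\cdot/k)\|_r\le Ca^le^{ra/k}$ for $l=0,1,2$ and $0\le r\le4$.
\item[(b)] For $1\le n\le\theta_0k$ we have $\sin(nx/k)=\sum_{a\le2\theta_0k}c_{an}\varphi_a(x/k)+O(k^{-1/2})$ in $\|\cdot\|_2$, with $\sum_a|c_{an}|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|V(\cdot/k)\|_4\le C_0$. We have $(n^2-\lambda_a)\hat\varphi_a(n)=-\widehat{V\varphi_a}(n)$. So the modes with $|n^2-\lambda_a|>2C_0$ carry at most half of the norm of $\varphi_a$. There are boundedly many other modes, and they satisfy $|n|\le a+C$ and $|\hat\varphi_a(n)|\le C$. This proves (a) for $l=0$. The eigenvalue equation gives $l=2$, and Cauchy--Schwarz gives $l=1$.

Let $c_{an}=\int_0^\pi\varphi_a\sin nx$. Then $(\lambda_a-n^2)c_{an}=\int_0^\pi V\varphi_a\sin nx$, so $|c_{an}|\le C/(1+|a^2-n^2|)$. By (a), the remainder in (b) is $O(1/k)$ in $\|\cdot\|_0$. As the difference of the sine and the finite sum, it is $O(1)$ in $\|\cdot\|_4$. Now use $\|F\|_2^2\le\|F\|_0\|F\|_4$.
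\end{proof}

\paragraph{Modular inverses.}
For coprime $j,k$ let $j^*\in[0,k)$ be the inverse of $j$ modulo $k$. We use the following consequence of the bound for Kloosterman sums \cite[Theorem~13]{shp}. If $I\subset\R$ and $I'\subset[0,1]$ are intervals and $|I|<1$, then
\begin{align}\label{eq:kloos}
\#\{j:\ \gcd(j,k)=1,\ j/k\in I,\ j^*/k\in I'\}=|I|\,|I'|\,\varphi_{\rm E}(k)+O(k^{3/4}).
\end{align}
Here $\varphi_{\rm E}$ is Euler's function, and $\sum_{J\le k\le2J}\varphi_{\rm E}(k)\sim9J^2/\pi^2$.

\section{Proofs for the results on OCTs}\label{app:oct}

We use the identities
\begin{align}\label{eq:conj}
p_1^2\psi_{11}=\sqrt{p_1p_2}\,(\partial_x^2-V_1)\chi,\qquad p_2^2\psi_{22}=\sqrt{p_1p_2}\,(\partial_y^2-V_2)\chi .
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{co:conf}]
For almost every $\mu$, Theorem~\ref{th:wave} applies to $\omega=\mu_1/\mu_2$. Take a small solution $\chi$ and define
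\[
\Psi(x,y)=(x,\tilde y),\qquad\Psi'(x,y)=\big(F_1^{-1}(F_1(x)+\psi_2),\,y\big).
\]
By parity and periodicity, $\psi_1=0$ for $y\in\{0,\pi\}$ and $\psi_2=0$ for $x\in\{0,\pi\}$. Also $1+\psi_{12}>0$. Hence both maps are analytic diffeomorphisms of $[0,\pi]^2$. Both pull $dF_1\wedge dF_2$ back to $(1+\psi_{12})\,dF_1\wedge dF_2$. So $h=\Psi\circ\Psi'^{-1}$ preserves $\P_1\otimes\P_2$, and $\|h-\id\|_{C^2}\le C\|\chi\|_{C^3}$.

The field $\mathsf D_1$ annihilates the second component of $\Psi'$, and $(1+\psi_{12})\mathsf D_2-\psi_{22}\mathsf D_1$ annihilates the first. The columns of $Dh$ are thus parallel to the images of these fields under $D\Psi$, namely
\[
\Big(\frac1{p_1(x)},\ \frac{\psi_{11}}{p_2(\tilde y)}\Big)\qquad\text{and}\qquad
\Big(-\frac{\psi_{22}}{p_1(x)},\ \frac{(1+\psi_{12})^2-\psi_{11}\psi_{22}}{p_2(\tilde y)}\Big).
\]
After multiplication by $\diag(\mu_1,\mu_2)$ they are orthogonal if and only if $Mp_1^2\psi_{11}=\omega^2p_2^2\psi_{22}$. By \eqref{eq:conj} this is \eqref{eq:wave}.

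The diagonal entries of $Dh$ are close to one. By orthogonality, if one off-diagonal entry vanishes identically then so does the other. In that case $h$ acts by increasing measure preserving maps on each coordinate, so $h=\id$. Then $\Psi=\Psi'$, which forces $\psi_1=\psi_2=0$ and $\chi=0$, a contradiction. Extending $h$ by the identity in the other coordinates and letting $\|\chi\|_{C^3}\to0$ proves the theorem. The corollary holds because conformal maps preserve orthogonality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paths}]
Otherwise $h_t=\id+t^lX+O(t^{l+1})$ with $l\ge1$ and $X\ne0$. The field $X$ is tangent to the edges, $\mathrm{Div}(p_1p_2X)=0$, and $\omega^2\partial_yX_1+\partial_xX_2=0$. Write $p_1p_2X=(-\partial_y\psi,\partial_x\psi)$ with $\psi=0$ on the boundary. By \eqref{eq:conj}, $(\partial_x^2-V_1)\chi=\omega^2(\partial_y^2-V_2)\chi$. Testing against $\varphi^1_a(x)\varphi^2_b(y)$ gives $\chi=0$, unless $\omega^2=\lambda^1_a/\lambda^2_b$ for some $a,b$.
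\end{proof}

\section{Proof of Theorem~\ref{th:wave}}\label{app:wave}

\subsection{Constants and rescaling}

Fix an irrational $\omega_0>0$ with $m:=m(\omega_0)\ne0$. Define $\nu_0$ and $\theta_0,\theta_1>0$ by
\[
\nu_0=\frac m{2\omega_0},\qquad16\,\theta_0^2\,(24|\nu_0|+1)=\frac14,\qquad\theta_1=\frac{\theta_0}{2+\omega_0}.
\]
The next lemma fixes the constant in our nonresonance conditions.

\begin{lemma}\label{le:gamma}
There is $\gamma\in(0,1/6)$ with the following property. For each real $\rho$ with $|\rho-\nu_0|\le|\nu_0|/2$ and all $\alpha\in[0,1]$ outside a set of measure $1/10$, all integers $\Delta,l$ satisfy, with $\theta=\Delta\alpha+l$,
\begin{align}\label{eq:limit}
\begin{aligned}
|\Delta+\rho\theta|&\ge3\gamma\jb\theta^{-2}&&\text{if }(\Delta,l)\ne(0,0),\\
|m-2\omega_0\theta(\Delta+\rho\theta)|&\ge3\gamma\jb\theta^{-1}&&\text{if }(\Delta,l)\ne(0,1)\text{ and }\theta>\theta_1.
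\end{aligned}
\end{align}
\end{lemma}
\begin{proof}
For $\Delta=0$ the left sides are at least $|\nu_0|/2$ and $|m|$. Fix $\Delta\ne0$ and consider the real $\theta$ for which an inequality fails. For the first, $|\theta|\asymp|\Delta|$, so these $\theta$ have measure $O(\gamma\Delta^{-2})$. For the second, $|\Delta+\rho\theta|\le C$. If $|\Delta|$ is large, then on this interval both $\theta$ and the derivative of the quadratic have size $\asymp|\Delta|$, and we again get $O(\gamma\Delta^{-2})$. Each of the finitely many other $\Delta$ contributes $O(\sqrt\gamma)$. Since $\alpha\mapsto\Delta\alpha\bmod1$ preserves measure, the excluded $\alpha$ have measure $O(\sqrt\gamma)$.
\end{proof}

Put $\omega_{ab}=(\lambda^1_a/\lambda^2_b)^{1/2}$. We call a reduced fraction $\kappa=j/k$ \emph{separated} if
\begin{align}\label{eq:sep}
|\kappa-\omega_{ab}|\ge3|\nu_0|k^{-2}\qquad\text{for all }1\le a,b\le2\theta_0k.
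\end{align}
Until Section~\ref{sec:full} we consider a sequence of separated fractions with $k\to\infty$ and $\kappa\to\omega_0$.

Constants $c,C$ and those in $O(\cdot)$ depend only on $p_1,p_2,\omega_0$. We fix an amplitude $\eps_0>0$ that is small in terms of these constants. Constants $C'$ may also depend on $\eps_0$. Finally $k$ is taken large, and $o(1)$ refers to this limit with $\eps_0$ fixed.

Substitute $\chi(z)=k^{-4}u(kz)$, so that $u$ has periods $2\pi k$. We regard $V_i$, $V=V_1-\omega^2V_2$ and $g=(p_1p_2)^{-1/2}$ as slow functions. Let
\[
Zu=(Z_{xx},Z_{xy},Z_{yy},Z_x,Z_y,Z_0)=(u_{xx},\,u_{xy},\,u_{yy},\,u_x/k,\,u_y/k,\,u/k^2).
\]
The 2-jet of $\chi$ is $k^{-2}Zu$. The factor $M$ is an analytic function of the point and this jet, equal to one at the zero jet. Thus \eqref{eq:wave} becomes
\begin{gather}
\mc E(u):=Lu+\mc N(z,Zu)=0,\qquad L=k^2(\partial_x^2-\omega^2\partial_y^2)-V,\label{eq:E}\\
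\mc N(z,Z)=k^2\big(M(z/k,k^{-2}Z)-1\big)(Z_{xx}-V_1Z_0).\notag
\end{gather}
Here $\mc N$ is a power series in $Z$ starting at degree two. Its terms of degree $i$ have slow coefficients of norm at most $C^ik^{4-2i}$. So $\mc N$ and its $Z$-derivatives are bounded on bounded sets in our norms, uniformly in large $k$. This remains true when the coefficients are composed with a map at bounded distance from $\id$. If $u$ and its derivatives are bounded, \eqref{eq:M} gives
\begin{align}\label{eq:lead}
\mc N(z,Zu)=2g\,u_{xy}u_{xx}+O(1/k).
\end{align}
Also, $\mc E$ commutes with $u\mapsto-u(-x,y)$ and with $u\mapsto-u(x,-y)$.

\subsection{Characteristic directions}

Let $u$ be doubly odd with $Zu$ small, and let $\mc L$ be the linearization of $\mc E$ at $u$. It commutes with both reflections. Superscripts on $\mc N$ denote its derivatives with respect to the components of $Z$, evaluated at $Zu$. The characteristic vector fields of $\mc L$ are $X_\pm=\partial_x+c_\pm\partial_y$, where $c_\pm$ are the roots of
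\begin{align}\label{eq:roots}
(k^2+\mc N^{xx})c^2-\mc N^{xy}c+\mc N^{yy}-k^2\omega^2=0.
\end{align}
We have $c_\pm=\pm\omega+k^{-2}\tilde c_\pm$. Here $\tilde c_\pm$ are analytic functions of $(\mc N^{xx},\mc N^{xy},\mc N^{yy})$ that vanish at zero and are bounded on a fixed ball, uniformly in $k$.

We seek coordinates in which the slopes are constants $\pm\omega_\rho$, where $\omega_\rho=\kappa+k^{-2}\rho$. Given an equivariant map $K$ close to $\id$ and a number $\rho$, define $w_\pm$ and $\sigma_\pm$ by writing the pulled back fields as
\begin{align}\label{eq:Y}
K^*X_\pm=w_\pm Y_\pm,\qquad Y_\pm=\partial_x\pm(\omega_\rho+k^{-2}\sigma_\pm)\partial_y .
\end{align}
By symmetry, $\sigma_+(-z)=\sigma_+(z)$ and $\sigma_-(x,y)=\sigma_+(-x,y)$.

To improve $K$, take a number $\rho'$ and a small periodic $H$ with $H(-z)=-H(z)$. Put $\check H(x,y)=H(-x,y)$ and
\[
\Phi=\id+\Big(\frac{\check H-H}{2\omega_{\rho'}},\ \frac{\check H+H}2\Big).
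\]
This map is equivariant, and $\Phi_2-\omega_{\rho'}\Phi_1=y-\omega_{\rho'}x+H$. Applying $Y_+$ to this identity shows that the triple $(u,K\circ\Phi^{-1},\rho')$ has
\begin{align}\label{eq:change}
\sigma'_+\circ\Phi=\frac{\rho+\sigma_+-\rho'+k^2Y_+H}{Y_+\Phi_1}.
\end{align}

\subsection{An approximate solution}

\begin{lemma}\label{le:profile}
For small complex $\eps$ there are a number $\nu$ and an even, mean zero, $2\pi$-periodic function $U(\vartheta)$ with $(\nu U+U^2/2)''+\nu_0U=0$. They are holomorphic in $\eps$ and real for real $\eps$. On any prescribed strip,
\[
U=\eps\cos\vartheta+O(\eps^2),\qquad\nu=\nu_0+\frac{\eps^2}{6\nu_0}+O(\eps^3).
\]
The harmonic mean $\rho_0$ of $\nu+U$ satisfies $\rho_0=\nu_0-\eps^2/(3\nu_0)+O(\eps^3)$.
\end{lemma}
\begin{proof}
Write $U=\eps(\cos\vartheta+S)$, where $S$ is a cosine series with modes $\ge2$ in an exponentially weighted $\ell^1$ space. Integrate the equation twice, work modulo constants, and divide by $\eps$. At $(\eps,\nu,S)=(0,\nu_0,0)$ the derivative in $(\nu,S)$ is $(\dot\nu,\dot S)\mapsto\dot\nu\cos\vartheta+\nu_0(1+\partial^{-2})\dot S$. This is an isomorphism, so the implicit function theorem applies.

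Let $U_2$ be the coefficient of $\cos2\vartheta$. The second mode gives $-3\nu_0U_2-\eps^2=O(\eps^3)$, and the first gives $\nu-\nu_0+U_2/2=O(\eps^3)$. Finally, $\rho_0=\nu-\eps^2/(2\nu_0)+O(\eps^3)$.
\end{proof}

From now on $\omega=\kappa+k^{-2}\nu(\eps)$ with $|\eps|<4\eps_0$. Let $W$ have mean zero and satisfy $2\bar g\omega_0^2W''=U$. Then
\begin{align}\label{eq:W}
\nu W''+\nu_0W+\bar g\omega_0^2(W'')^2=\text{const}.
\end{align}
For even $2\pi$-periodic $G$ put $[G]=G(y-\kappa x)-G(y+\kappa x)$. This function is doubly odd, and it vanishes for constant $G$. With $\xi_*=(-\kappa,1)$ we have $[\cos]=2\mathsf s_{\xi_*}$.

\begin{lemma}\label{le:start}
There are a doubly odd $u_0$ and an equivariant $K_0$, holomorphic in $\eps$ and real for real $\eps$, such that uniformly in $\eps$
\[
\|u_0-[W]\|_4+\|\mc E(u_0)\|_4=o(1),\qquad\|K_0-\id\|_2\le C\eps_0,
\]
and the triple $(u_0,K_0,\rho_0)$ has $\|\sigma_+\|_2=o(1)$.
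\end{lemma}
\begin{proof}
We have $[W]_{xy}[W]_{xx}=-\kappa^3[(W'')^2]$ and $k^2(\kappa^2-\omega^2)=-2\omega_0\nu+o(1)$. Also $\bar V=2\omega_0\nu_0+o(1)$. So \eqref{eq:lead} and \eqref{eq:W} give
\[
\mc E([W])=-(V-\bar V)[W]-2\omega_0^3(g-\bar g)[(W'')^2]+o(1).
\]
The displayed terms are sums of modes $l\xi_*+\zeta/k$ and their reflections, with $l\in\Z\setminus\{0\}$ and $\zeta\in\Z^2\setminus\{0\}$. Their coefficients decay exponentially in $(l,\zeta)$, uniformly in $k$. On such a mode $k^2(\partial_x^2-\kappa^2\partial_y^2)$ has the symbol
\[
k(\zeta_1+\kappa\zeta_2)\big(2\kappa l-(\zeta_1-\kappa\zeta_2)/k\big).
\]
For fixed $(l,\zeta)$ its modulus tends to infinity, because $\omega_0$ is irrational. Invert this operator on the modes with $|l|,|\zeta|\le T_k$, where $T_k\to\infty$ sufficiently slowly. This gives a doubly odd correction of size $o(1)$ in $\|\cdot\|_{4,2}$ that cancels the displayed terms up to $o(1)$. Adding it to $[W]$ defines $u_0$.

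At $u_0$ we have $\mc N^{xx}=2g[W]_{xy}+o(1)$, $\mc N^{xy}=2g[W]_{xx}+o(1)$ and $\mc N^{yy}=o(1)$. By \eqref{eq:roots},
\[
\tilde c_+=g\big([W]_{xx}-\omega_0[W]_{xy}\big)+o(1)=(g/\bar g)\,U(y-\kappa x)+o(1).
\]
The triple $(u_0,\id,0)$ has $\sigma_+=\nu+\tilde c_+$. Apply \eqref{eq:change} with $\rho'=\rho_0$ and $H=H_0(y-\kappa x)+H_1$, where $H_0=O(\eps_0)$ is the odd periodic solution of $(\nu+U)(1+H_0')=\rho_0$. If $H_1=o(1)$, the numerator is
\[
(g/\bar g-1)\,\big(U(1+H_0')\big)(y-\kappa x)+k^2(\partial_x+\kappa\partial_y)H_1+o(1).
\]
The first term has modes $l\xi_*+\zeta/k$ with $\zeta\ne0$, on which the symbol $ik(\zeta_1+\kappa\zeta_2)$ again diverges. As before we choose $H_1=o(1)$ in $\|\cdot\|_{3,1}$ so that the numerator is $o(1)$ in $\|\cdot\|_3$. Set $K_0=\Phi^{-1}$.
\end{proof}

\subsection{The linearized equation}

Let $\eps$ lie in the disc $\mathbb D=\{|\eps-\frac32\eps_0|<\eps_0\}$, and let $r\in[\frac12,1]$. We consider triples $\mc S=(u,K,\rho)$ in which $K$ is equivariant, $K-\id$ is periodic, and $u$ is holomorphic, periodic and doubly odd on $K(\mathbb S_r)$. Write $\mc Z=(Zu)\circ K$ and define
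\begin{align*}
\mathrm{dist}_r(\mc S,\mc S')&=\|K-K'\|_{r,6}+\|\mc Z-\mc Z'\|_{r,6}+|\rho-\rho'|,\\
\mathrm{err}_r(\mc S)&=\|\mc E(u)\circ K\|_r+\|\sigma_+\|_{r,1}.
\end{align*}
We call $\mc S$ a \emph{state of width $r$} if $\mathrm{dist}_r(\mc S,\mc S_0)\le\eps_0^3$, where $\mc S_0=(u_0,K_0,\rho_0)$. Then $K-\id$ and $\mc Z$ are $O(\eps_0)$ in $\|\cdot\|_{r,6}$. In particular, $K$ is injective on $\mathbb S_r$. All estimates below are uniform over states.

\begin{lemma}\label{le:factor}
For every state,
\begin{align}\label{eq:factor}
(\mc Lv)\circ K=w\,\big((Y_-+\beta_-)(k^2Y_++\beta_+)-Q\big)(v\circ K),
\end{align}
where $w-1$, $\beta_\pm$ and $Q-V$ are $O(\eps_0)$ in $\|\cdot\|_{r,4}$, and $\bar\beta_+=0$. For fixed $\eps$, the mean $\bar Q$ is $C$-Lipschitz with respect to $\mathrm{dist}_r$. For $\mc S_0$ it equals $m+o(1)$.
\end{lemma}
\begin{proof}
With $\Lambda=1+k^{-2}\mc N^{xx}$ we have
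\[
\mc L=\Lambda k^2X_-X_+-\Lambda(X_-\tilde c_+)\partial_y+k^{-1}(\mc N^x\partial_x+\mc N^y\partial_y)+k^{-2}\mc N^0-V.
\]
Write the sum of the second and third terms as $\Lambda(\tilde\beta_-X_++\tilde\beta_+X_-)$. Then
\[
\mc L=\Lambda\big((X_-+k^{-2}\tilde\beta_-)(k^2X_++\tilde\beta_+)-\tilde Q\big),\qquad
\tilde Q=X_-\tilde\beta_++k^{-2}\tilde\beta_-\tilde\beta_++\frac{V-k^{-2}\mc N^0}\Lambda .
\]
Pulling back gives \eqref{eq:factor} with
\[
w=(\Lambda\circ K)w_+w_-,\quad\beta_+=\frac{\tilde\beta_+\circ K}{w_+},\quad
\beta_-=\frac{Y_-w_+}{w_+}+\frac{\tilde\beta_-\circ K}{k^2w_-},\quad Q=\frac{\tilde Q\circ K}{w_+w_-}.
\]
Here $w_\pm Y_\pm$ has the coefficients $(DK)^{-1}(1,c_\pm\circ K)^\top$. So all these expressions are analytic in $K$, $\mc Z$ and their first two derivatives, and they contain no positive power of $k$. At $K=\id$ and $\mc Z=0$ they equal $1,0,0,V$. This proves the bounds and the Lipschitz property.

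The map $z\mapsto-z$ preserves $\mc L$ and reverses $X_\pm$. Hence $\beta_+(-z)=-\beta_+(z)$ and $Q(-z)=Q(z)$, and in particular $\bar\beta_+=0$.

For $\mc S_0$, taking determinants in \eqref{eq:Y} gives $(w_+w_-)^{-1}=\det DK_0+O(k^{-2})$. The functions $(\tilde Q\circ K_0)\det DK_0$ and $\tilde Q$ have the same mean. For real $\eps$ this is a change of variables, and for complex $\eps$ it follows by analytic continuation. Finally, $X_-\tilde\beta_+$ has the same mean as $-\tilde\beta_+\partial_yc_-=O(k^{-2})$. So $\bar Q=\bar V+O(k^{-2})$.
\end{proof}

Put $\partial_\pm=\partial_x\pm\omega_\rho\partial_y$ and $\mc D=k^2\partial_+$. The relevant symbols are
\[
t_\xi=k^2(\xi_1+\omega_\rho\xi_2),\qquad n_\xi=\xi_1-\omega_\rho\xi_2,\qquad d_\xi=t_\xi n_\xi+\bar Q .
\]
A state is \emph{$N$-nonresonant} if for all $|\xi|\le N$
\begin{align}\label{eq:nonres}
\begin{aligned}
|t_\xi|&\ge\gamma\jb\xi^{-2}&&\text{if }\xi\ne0,\\
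|d_\xi|&\ge\gamma\jb\xi^{-1}&&\text{if }\xi\in\mc Q\setminus\{\xi_*\}\text{ and }|\xi|\ge\theta_0 .
\end{aligned}
\end{align}

\begin{lemma}\label{le:linear}
Let $N\ge|\xi_*|$, and let $\mc S$ be an $N$-nonresonant state with $\mathrm{err}_r(\mc S)\le\eps_0N^{-3}$. For every doubly odd $G$ there are doubly odd $v$ and $F$ such that
\[
(\mc Lv)\circ K=G-\Pi^\perp F,\qquad\|F\|_r\le2\|G\|_r,\qquad\|(Zv)\circ K\|_r\le C'N^3\|G\|_r .
\]
\end{lemma}
\begin{proof}
For each $\xi\in\mc Q$ with $|\xi|\le N$ we construct a doubly odd $v_\xi$ with
\begin{align}\label{eq:column}
\|(\mc Lv_\xi)\circ K-\mathsf s_\xi\|_r\le C\eps_0e^{r|\xi|},\qquad\|(Zv_\xi)\circ K\|_r\le C'N^3e^{r|\xi|}.
\end{align}
This suffices. Indeed, let $\mathsf T$ send $\mathsf s_\xi$ to $(\mc Lv_\xi)\circ K$ for $|\xi|\le N$ and fix the other basis vectors. By \eqref{eq:l1}, $\|\mathsf T-1\|\le C\eps_0\le1/2$. We then take $F=\mathsf T^{-1}G$ and $v=\sum_{|\xi|\le N}F_\xi v_\xi$.

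\paragraph{Step 1: Low frequencies, $|\xi|<\theta_0$.}
Let $a,b\le2\theta_0k$. Since $|\nu|\le2|\nu_0|$, condition \eqref{eq:sep} gives
\[
|\lambda^1_a-\omega^2\lambda^2_b|=\lambda^2_b\,|\omega_{ab}-\omega|\,|\omega_{ab}+\omega|\ge c\,(a^2+b^2)/k^2 .
\]
(If $\omega_{ab}\le2\omega_0$, then $a\le Cb$. Otherwise $b\le Ca$ and the left side is at least $ca^2$.) The function $\varphi=\varphi^1_a(x/k)\varphi^2_b(y/k)$ is an eigenfunction of $L$ with eigenvalue $\omega^2\lambda^2_b-\lambda^1_a$. By Lemma~\ref{le:sl}(a), $\|Z\varphi\|_2\le C(a^2+b^2)/k^2$.

Expand both factors of $\mathsf s_\xi$ as in Lemma~\ref{le:sl}(b) and divide each term by its eigenvalue. We obtain $v_\xi$ with $\|Zv_\xi\|_2\le C$ and $\|Lv_\xi-\mathsf s_\xi\|_2=o(1)$. The difference $(\mc L-L)v_\xi$ is linear in $Zv_\xi$ with coefficients $O(\eps_0)$, and $\mathsf s_\xi\circ K=\mathsf s_\xi+O(\eps_0)$. With \eqref{eq:comp} this proves \eqref{eq:column}.

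\paragraph{Step 2: The resonant frequency $\xi_*$.}
Differentiate $\mc E(u_0)=o(1)$ in $\eps$, using Cauchy's estimate. Note that $L$ depends on $\eps$ through $\omega$. With $\mc L_0$ the linearization at $u_0$, we get
\[
\mc L_0\,\partial_\eps u_0=2\omega_0\nu'(\eps)[W'']+o(1)=\frac{2\eps\nu'(\eps)}{\bar g\omega_0}\big(\mathsf s_{\xi_*}+O(\eps_0)\big).
\]
On $\mathbb D$ we have $|\eps\nu'(\eps)|\asymp\eps_0^2$. Take $v_{\xi_*}=\bar g\omega_0\,\partial_\eps u_0/(2\eps\nu'(\eps))$, so that $\|Zv_{\xi_*}\|_2\le C\eps_0^{-2}$. Since $\|(Zu-Zu_0)\circ K\|_r\le C\eps_0^3$, replacing $\mc L_0$ by $\mc L$ costs $O(\eps_0)$.

\paragraph{Step 3: The remaining frequencies.}
Drop the index of $t_\xi,n_\xi,d_\xi$. As $\xi\in\mc Q$ and $|\xi|\ge\theta_0$, we have $|n|\asymp\jb\xi$. Define the mean zero functions
\[
B=-\mc D^{-1}\Pi\beta_+,\qquad A=\mc D^{-1}\Pi(Q-\bar Q).
\]
We claim that both are $O(\eps_0)$ in $\|\cdot\|_{r,2}$. For $B$, and for the contribution of $Q-V$ to $A$, this follows from Lemma~\ref{le:factor} and \eqref{eq:nonres}. The contribution of $V$ is $o(1)$ by dominated convergence. Indeed, its coefficients at $\zeta/k$ decay exponentially in $\zeta$, the retained divisors are at least $\gamma\jb\zeta^{-2}$, and $|t_{\zeta/k}|=k|\zeta_1+\omega_\rho\zeta_2|\to\infty$ for fixed $\zeta\ne0$.

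Let $E=1+A/(in)$ and $\tilde v=e^BEe_\xi$. Then
\[
(\mc D+\beta_+)\tilde v=e^Be_\xi(it+\Theta),\qquad\Theta=\frac{itA+\mc DA}{in}+E\,\Pi^\perp\beta_+ .
\]
With $\beta=\beta_-+\partial_-B$ it follows that
\begin{gather*}
\big((\partial_-+\beta_-)(\mc D+\beta_+)-Q\big)\tilde v=e^Be_\xi(-d+\mc R),\\
\mc R=it(A+\beta)-\frac{QA}{in}+(\partial_-+\beta)\Theta+inE\,\Pi^\perp\beta_+-\Pi^\perp Q .
\end{gather*}
Since $V$ is slow, $\|\nabla Q\|_r\le C\eps_0$. Hence $\|\partial_-\mc DA\|_r\le C\eps_0$ and $\|\Pi^\perp Q\|_r\le C\eps_0/N$. Moreover $\|\mc DA\|_r\le C$ and $\|\Pi^\perp\beta_+\|_{r,1}\le C\eps_0N^{-2}$. These bounds give
\[
\|\mc R\|_r\le C\eps_0\big(|t|+\jb\xi^{-1}\big)\le C\eps_0|d| .
\]
The last step uses $|t|\le C(|d|+1)/\jb\xi$ and \eqref{eq:nonres}.

To pass to the operator in \eqref{eq:factor}, note that $k^2Y_+=\mc D+\sigma_+\partial_y$ and $Y_-=\partial_--k^{-2}\sigma_-\partial_y$. The two operators thus differ by
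\[
(\partial_-+\beta_-)\sigma_+\partial_y-\sigma_-\partial_y\big(\partial_++k^{-2}\sigma_+\partial_y+k^{-2}\beta_+\big).
\]
Applied to $\tilde v$, this has norm at most $C\|\sigma_+\|_{r,1}\jb\xi^2e^{r|\xi|}\le C\eps_0|d|e^{r|\xi|}$. Define $v_\xi$ by $v_\xi\circ K=-d^{-1}\mathsf P\tilde v$. The operator \eqref{eq:factor} commutes with $\mathsf P$, and $we^B=1+O(\eps_0)$. This gives the first bound in \eqref{eq:column}. The second follows from the chain rule and $\jb\xi^2/|d|\le CN^3$.
\end{proof}

This construction is holomorphic in $\eps$ whenever the state is. It also preserves reality. In Step~3 this holds because, for a real state, $B$ is even and $A$ is odd under $z\mapsto-z$, so that $\tilde v(-z)$ is the complex conjugate of $\tilde v(z)$.

\subsection{The Newton iteration}

\begin{lemma}\label{le:newton}
Let $\tau$ be small in terms of $\eps_0$. Put $N=\tau^{-1/100}$, and let $\delta\ge N^{-1/2}$ satisfy $r-3\delta\ge1/2$. Let $\mc S$ be an $N$-nonresonant state with $\mathrm{err}_r(\mc S)\le\tau$ and $\mathrm{dist}_r(\mc S,\mc S_0)\le\eps_0^3/2$. Then there is a state $\mc S'$ of width $r-3\delta$ with
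\[
\mathrm{err}_{r-3\delta}(\mc S')\le\tau^{3/2},\qquad\mathrm{dist}_{r-3\delta}(\mc S',\mc S)\le\tau^{1/2}.
\]
The construction preserves reality and holomorphic dependence on $\eps$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:linear} to $G=-\mc E(u)\circ K$ and set $u'=u+v$. The Taylor remainder of $\mc E$ involves only $\mc N$. By \eqref{eq:cauchy},
\[
\|\mc E(u')\circ K\|_{r-\delta}\le2e^{-N\delta}\tau+C'N^6\tau^2 .
\]
Let $\hat\sigma$ be the function $\sigma_+$ of the triple $(u',K,\rho)$. Passing from $u$ to $u'$ changes $c_+\circ K$ by at most $C'k^{-2}N^3\tau$. The slope of $Y_+$ is a fractional linear function of $c_+\circ K$ with coefficient matrix $(DK)^{-1}=1+O(\eps_0)$. Hence $\|\hat\sigma\|_r\le C'N^3\tau$.

Let $\rho'-\rho$ be the mean of $\hat\sigma$, and put $H=-\mc D^{-1}\Pi(\hat\sigma+\rho-\rho')$. Then $\|H\|_{r,1}\le C'N^6\tau$. The numerator in \eqref{eq:change} equals $\Pi^\perp\hat\sigma+\hat\sigma\,\partial_yH$. Its norm at width $r-\delta$ is at most $C'(N^3e^{-N\delta}\tau+N^9\tau^2)$.

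Set $\mc S'=(u',K\circ\Phi^{-1},\rho')$. By \eqref{eq:comp}, composition with $\Phi^{-1}$ costs width $\delta$. By \eqref{eq:cauchy}, restoring the polynomial weights costs another $\delta$ and a factor $C\delta^{-6}\le CN^3$. The new error is thus at most $C'N^{12}(e^{-\sqrt N}\tau+\tau^2)\le\tau^{3/2}$, and the distance is at most $C'N^9\tau\le\tau^{1/2}$.
\end{proof}

By Lemma~\ref{le:start} there is a positive $\tau_0=o(1)$ with $\mathrm{err}_1(\mc S_0)\le\tau_0$ on $\mathbb D$. Set
\[
\tau_{n+1}=\tau_n^{3/2},\qquad N_n=\tau_n^{-1/100},\qquad\delta_n=2^{-n}/12,\qquad r_0=1,\qquad r_{n+1}=r_n-3\delta_n .
\]
Also let $N_{-1}=0$, $\mc G_{-1}=[\eps_0,2\eps_0]$ and $\mc O_{-1}=\mathbb D$. Suppose that $\mc S_n$ has been constructed for $\eps\in\mc O_{n-1}$. Let $\mc G_n$ be the compact set of $\eps\in\mc G_{n-1}$ at which $\mc S_n$ satisfies \eqref{eq:nonres} with $2\gamma$ in place of $\gamma$ for all $N_{n-1}<|\xi|\le N_n$. Let $\mc O_n$ be the complex $N_n^{-4}$-neighbourhood of $\mc G_n$.

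We first check the dependence on $\eps$. For $i<n$, the increments $\rho_{i+1}-\rho_i$ and $\bar Q_{i+1}-\bar Q_i$ are holomorphic on $\mc O_i$ and bounded by $C\tau_i^{1/2}$. On the neighbourhood of half the radius they are therefore $CN_i^4\tau_i^{1/2}$-Lipschitz: use Cauchy's estimate for nearby points and the uniform bound for distant ones. Moreover $\bar Q_0=m+o(1)$ on $\mathbb D$. Summing, we find, uniformly in $n$,
\begin{align}\label{eq:lip}
\rho_n-\rho_0\ \text{ and }\ \bar Q_n\ \text{ have Lipschitz constant $o(1)$ on }\mc G_{n-1}\cup\mc O_n .
\end{align}

Now let $\eps\in\mc O_n$, and choose $\eps'\in\mc G_n$ within distance $N_n^{-4}$. If $N_{i-1}<|\xi|\le N_i$ with $i\le n$, then $(\rho_n,\bar Q_n)(\eps)$ and $(\rho_i,\bar Q_i)(\eps')$ differ by at most $CN_i^{-4}$. This changes $t_\xi$ by at most $C\jb\xi N_i^{-4}\le\gamma\jb\xi^{-2}$ and $d_\xi$ by at most $C\jb\xi^2N_i^{-4}\le\gamma\jb\xi^{-1}$. So $\mc S_n$ is $N_n$-nonresonant on $\mc O_n$. Its distance to $\mc S_0$ is at most $\sum_i\tau_i^{1/2}=o(1)$. Hence Lemma~\ref{le:newton} defines $\mc S_{n+1}$ on $\mc O_n$, and the induction continues.

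For $\eps\in\mc G=\bigcap_n\mc G_n$ the states are real, and $K_n$ and $\mc Z_n$ converge in $\|\cdot\|_{1/2,6}$. The limit $K$ is an analytic diffeomorphism of the real torus, and $Zu_n=\mc Z_n\circ K_n^{-1}$ converges there in $C^1$. So $u_n$ converges to a real analytic, doubly odd solution $u$ of \eqref{eq:E} with $\|Zu\|_{C^1}\le C$. It is nonzero because $u_{yy}=[W'']+o(1)$. In the original variables we obtain, for each $\omega\in\kappa+k^{-2}\nu(\mc G)$, a solution of \eqref{eq:wave} with
\begin{align}\label{eq:size}
0<\|\chi\|_{C^3}\le C/k .
\end{align}

\subsection{The measure of the remaining amplitudes}

Let $\Sigma_\alpha$ be the compact set of $\eps\in[\eps_0,2\eps_0]$ for which \eqref{eq:limit} holds with $\rho=\rho_0(\eps)$. By Lemma~\ref{le:gamma} and Fubini's theorem, $|\Sigma_\alpha|\ge\eps_0/2$ on a set of $\alpha\in[0,1]$ of measure at least $4/5$. Fix a compact subset $\mc A$ of this set with $|\mc A|\ge3/4$. It does not depend on the sequence of fractions.

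\begin{lemma}\label{le:measure}
If $j^*/k\to\alpha\in\mc A$ along the sequence, then $|\mc G|\ge\eps_0/4$ for large $k$.
\end{lemma}
\begin{proof}
For $\xi=(a,b)/k$ put $\Delta=ka+jb\in\Z$. Then $b\equiv\Delta j^*\pmod k$, so
\[
t_\xi=\Delta+\rho\,\xi_2,\qquad\xi_2=\Delta j^*/k+l\quad\text{with }l\in\Z,\qquad n_\xi=k^{-2}t_\xi-2\omega_\rho\xi_2 .
\]
The pair $(\Delta,l)$ determines $\xi$. The pairs $(0,0)$ and $(0,1)$ correspond to $0$ and $\xi_*$. If $\xi$ causes an amplitude to be removed, then $|t_\xi|\le C$ at that amplitude. Consequently $|\Delta|\le C\jb\xi$ and $|\xi|=(1+\omega_0+o(1))|\xi_2|+O(k^{-2})$. For $T\ge1$ there are thus at most $CT^2$ such frequencies with $|\xi|\le T$.

\paragraph{Step 1: Large frequencies.}
Each $\xi$ is tested at exactly one step $n$. By Lemma~\ref{le:profile} and \eqref{eq:lip}, $|\rho_n(\eps)-\rho_n(\eps')|\ge c\eps_0|\eps-\eps'|$ on $\mc G_{n-1}$. Recall that $\partial_\rho t_\xi=\xi_2$ and $\partial_\rho d_\xi=-2\omega_\rho\xi_2^2$. For a frequency as above with $|\xi|\ge1$, it follows that
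\[
|t_\xi(\eps)-t_\xi(\eps')|\ge c\eps_0|\xi|\,|\eps-\eps'|,\qquad|d_\xi(\eps)-d_\xi(\eps')|\ge c\eps_0|\xi|^2|\eps-\eps'| .
\]
So $\xi$ removes a set of measure at most $C\eps_0^{-1}|\xi|^{-3}$. Summing over dyadic shells, the frequencies with $|\xi|>T$ remove at most $C/(\eps_0T)$. Fix $T$, independently of $k$, so that this is at most $\eps_0/4$.

\paragraph{Step 2: Bounded frequencies.}
For large $k$ the frequencies $|\xi|\le T$ are tested at step $0$. We claim that they remove no point of $\Sigma_\alpha$. Otherwise we can pass to a subsequence along which $(\Delta,l)$ and the violated inequality are fixed, and the removed points converge to some $\eps\in\Sigma_\alpha$. Then
\[
\xi_2\to\theta=\Delta\alpha+l,\qquad t_\xi\to\Delta+\rho_0(\eps)\theta,\qquad d_\xi\to m-2\omega_0\theta\big(\Delta+\rho_0(\eps)\theta\big).
\]
If the second inequality is violated, then $\xi\in\mc Q$ and $|\xi|\ge\theta_0$, so $\theta\ge\theta_0/(1+\omega_0)>\theta_1$. Since $\jb\xi\ge\jb{\xi_2}$, either case contradicts \eqref{eq:limit}. Hence $|\mc G|\ge|\Sigma_\alpha|-\eps_0/4\ge\eps_0/4$.
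\end{proof}

\subsection{From positive measure to full measure}\label{sec:full}

On $[\eps_0,2\eps_0]$ we have $|\nu'|\ge c\eps_0$. So in the situation of Lemma~\ref{le:measure} the compact set $\kappa+k^{-2}\nu(\mc G)$ has measure at least $c\eps_0^2k^{-2}$. Call a fraction $j/k$ \emph{good} if there is a compact set of at least this measure, within distance $2|\nu_0|k^{-2}$ of $j/k$, at every point $\omega$ of which \eqref{eq:wave} has a real analytic, doubly odd, periodic solution satisfying \eqref{eq:size}.

There is $\iota>0$ such that every separated fraction with
\[
k\ge1/\iota,\qquad|j/k-\omega_0|\le\iota,\qquad\mathrm{dist}(j^*/k,\mc A)\le\iota
\]
is good. If not, compactness of $\mc A$ would give a sequence contradicting Lemma~\ref{le:measure}.

Let $I$ be any sufficiently short interval centred at $\omega_0$, and let $2I$ be the concentric interval of twice the length. Consider the reduced fractions $j/k\in I$ with $J\le k\le2J$, where $J$ is large. The $\iota$-neighbourhood of $\mc A$ in $[0,1]$ is a finite union of intervals of total length at least $3/4$. Since $27/(4\pi^2)>2/3$, formula \eqref{eq:kloos} shows that at least $\frac23|I|J^2$ of the fractions have $j^*/k$ in this neighbourhood.

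We next count the fractions that are not separated. Each lies within $3|\nu_0|J^{-2}$ of some $\omega_{ab}\in2I$ with $b\le4\theta_0J$. Since $(\lambda^i_a)^{1/2}=a+O(1)$, each $b$ allows at most $2|I|b+C$ values of $a$. So there are at most $16\theta_0^2|I|J^2+O(J)$ such pairs $(a,b)$. Our fractions are at least $1/(4J^2)$ apart, so each pair accounts for at most $24|\nu_0|+1$ of them. By the choice of $\theta_0$, at most $\frac14|I|J^2+O(J)$ fractions are not separated.

Thus at least $\frac13|I|J^2$ fractions are good when $J$ is large. Their compact sets lie in $2I$. By the spacing of the fractions, no point belongs to more than $16|\nu_0|+1$ of them. Their union therefore has measure at least $c\eps_0^2|I|$, where $c$ and $\eps_0$ do not depend on $I$ or $J$.

For $\eta>0$ let $\mc B_\eta$ be the set of $\omega>0$ for which \eqref{eq:wave} has no real analytic, doubly odd, periodic solution with $0<\|\chi\|_{C^3}\le\eta$. Taking $J\ge C/\eta$ above, we see that $\mc B_\eta$ misses a measurable subset of fixed proportion in every small interval centred at $\omega_0$. So $\omega_0$ is not a point of outer density one of $\mc B_\eta$. This applies to every irrational $\omega_0>0$ with $m(\omega_0)\ne0$, hence by \eqref{eq:mass} to almost every $\omega_0$. By the Lebesgue density theorem for outer measure, $\mc B_\eta$ is a null set. Taking the union over $\eta=1,\frac12,\frac13,\dots$ proves Theorem~\ref{th:wave}. \qed

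\end{document}
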